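\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\allowdisplaybreaks

\begin{document}

\title{The two-neuron pitchfork sets a sharp global stability bound for reciprocal anti-Hebbian networks of any size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the global dynamics of recurrent networks of logistic neurons whose synapses follow a pairwise learning rule with decay. For two identical neurons with unit decay rates, Gong, Chen, and Ching found a pitchfork bifurcation at the learning rate $c_0\approx-123.72$, proved global stability for $c>-16$, and left the interval between these values open. We determine the limit of every trajectory of their three-dimensional model, for all learning rates and for any common neural and common synaptic decay rates. Up to and including the bifurcation point, one equilibrium is globally asymptotically stable. Beyond it, there are exactly two stable equilibria, and their basins are half-spaces. The same constant governs networks of any size. A reciprocal anti-Hebbian network with zero or constant inhibitory inputs is globally asymptotically stable whenever the total normalized learning rate at each neuron is at most $|c_0|$. This bound is optimal, and reciprocity cannot be omitted.
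\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{recurrent} network that is meant to solve an optimization problem should reach the same answer from every initial state. With ongoing plasticity, the synaptic weights belong to the state, and the learning rule helps decide whether this happens. Linearization shows when an equilibrium loses stability. It does not exclude other attractors, such as limit cycles, that may have appeared earlier. The question of this paper is how strong anti-Hebbian plasticity can be before global convergence is lost, and what replaces it afterwards.

For fixed symmetric weights, convergence follows from classical energy functions \cite{cohen,hopfield}. In \cite{dong}, this approach was extended to symmetric Hebbian learning. Under an anti-Hebbian rule, however, the weights climb the energy that the neurons descend, so the energy is no longer monotone. Mean-field analysis of large random networks indeed finds an oscillatory component in their activity \cite{clark}. In \cite{kozachkov20,centorrino}, contraction theory gives sufficient conditions for stability. The tests in \cite{centorrino} allow both signs of plasticity and are stated in terms of the decay rates, the maximum in-degree, and the largest learning rate. In \cite{kozachkov22}, anti-Hebbian rules with a positive semidefinite rate matrix are treated under a separation of time scales; a nonzero matrix of this kind requires self-connections. A global stability theorem for a different Hebbian/anti-Hebbian model, which learns principal subspaces, appears in \cite{lipshutz}.

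The work closest to ours is that of Gong, Chen, and Ching \cite{gong}. For two identical neurons with unit decay rates and learning rate $c$, they identified a pitchfork bifurcation at $c_0\approx-123.7215$ \cite[Theorem 5]{gong} and proved global asymptotic stability for $c>-16$ \cite[Theorem 6]{gong}. They left open whether global stability persists down to $c_0$. Their description of the dynamics beyond $c_0$ is local, and their results for larger networks are numerical.

We answer the open question affirmatively and go further in two directions. First, $|c_0|$ is a global stability bound for all reciprocal anti-Hebbian networks with nonpositive constant inputs, whatever their size, graph, and time scales (Theorem~\ref{thm:network}). Second, for two identical neurons without inputs, we give the global dynamics on both sides of the bifurcation (Theorem~\ref{thm:two}).

The proofs use two Lyapunov functions. The first starts from the Lur'e--Postnikov function familiar from fixed-weight networks \cite{forti} and adds a quadratic synaptic term, as in the theory of saddle-point flows \cite{arrow}. Our addition is a cubic correction, which allows the estimate to reach the exact threshold. The second uses the sum and product of the two firing rates as variables. It relies on an integral formula of the kind that Jozsa and Mitchison \cite{jozsa} derived for the entropy as a function of elementary symmetric polynomials.

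Section II introduces the models. Section III characterizes the equilibria and states the two theorems. Section IV examines their sharpness in larger networks, and Section V concludes. The longer proofs are in the Appendix.

\section{Mathematical models of plastic recurrent networks}
\subsection{Networks of arbitrary size}
Take $n$ neurons and a set $\mathcal E\subset\{1,\dots,n\}^2$, where $(i,j)\in\mathcal E$ denotes a synapse from $j$ to $i$. Self-connections are allowed. The model of \cite{gong}, with constant inputs $u_i$, is
\begin{equation}\label{eq:net}
\begin{aligned}
\dot x_i&=-a_ix_i+\sum_j w_{ij}\phi(x_j)+u_i,\\
\dot w_{ij}&=-b_{ij}w_{ij}+c_{ij}\phi(x_i)\phi(x_j),\quad (i,j)\in\mathcal E.
\end{aligned}
\end{equation}
Here $a_i,b_{ij}>0$, $\phi(x)=1/(1+e^{-x})$, and sums over $j$ are restricted to $(i,j)\in\mathcal E$. The network is \emph{anti-Hebbian} if all $c_{ij}<0$.

We call the network \emph{reciprocal} if $\mathcal E$ is symmetric and there are numbers $d_i>0$ such that
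\begin{equation}\label{eq:recip}
b_{ij}=b_{ji},\qquad d_ic_{ij}=d_jc_{ji},\qquad (i,j)\in\mathcal E.
\end{equation}
Symmetric learning rates correspond to $d_i=1$. The \emph{load} of neuron $i$ is
\[
\Lambda_i:=\frac1{a_i}\sum_j\kappa_{ij},\qquad \kappa_{ij}:=\frac{|c_{ij}|}{b_{ij}}.
\]
For an anti-Hebbian network we put $y_i=-x_i$, $v_{ij}=-w_{ij}$, and $p_i=\phi(x_i)$. Then \eqref{eq:net} reads
\begin{equation}\label{eq:yv}
\begin{aligned}
\dot y_i&=-a_iy_i+\sum_jv_{ij}p_j-u_i,\\
\dot v_{ij}&=b_{ij}(\kappa_{ij}p_ip_j-v_{ij}).
\end{aligned}
\end{equation}

\subsection{The minimal model}
Two identical neurons with bidirectional synapses and no inputs obey
\begin{equation}\label{eq:two}
\begin{aligned}
\dot x_1&=-ax_1+w_2\phi(x_2),\\
\dot x_2&=-ax_2+w_1\phi(x_1),\\
\dot w_k&=-bw_k+c\phi(x_1)\phi(x_2),\quad k=1,2.
\end{aligned}
\end{equation}
The difference $w_1-w_2$ decays like $e^{-bt}$. We call the restriction of \eqref{eq:two} to $\{w_1=w_2\}$ the \emph{reduced system}. For $a=b=1$, it is the system of \cite[Theorems 5 and 6]{gong}. It is symmetric under the exchange of $x_1$ and $x_2$, and it leaves the plane $L:=\{x_1=x_2,\ w_1=w_2\}$ invariant.

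For $c<0$, put $y_i=-x_i$ and $v=-w_1/a$, and use $at$ as the time variable. The reduced system becomes
\begin{equation}\label{eq:red}
\begin{gathered}
\dot y_1=-y_1+vp_2,\qquad \dot y_2=-y_2+vp_1,\\
\dot v=\beta(\kappa p_1p_2-v),
\end{gathered}
\end{equation}
where $\beta=b/a$, and $\kappa=|c|/(ab)$ is the load of either neuron.

\section{Main Results}
\subsection{Equilibria characterization}
A \emph{complete solution} will mean a solution that is defined and bounded on all of $\mathbb R$. The next lemma collects some standard facts.

\begin{lemma}\label{lem:basic}
System \eqref{eq:net} has an equilibrium $X^*$, and its solutions are bounded in forward time. Every complete solution satisfies
\begin{equation}\label{eq:conv}
\begin{aligned}
w_{ij}(t)&=c_{ij}\int_{-\infty}^te^{-b_{ij}(t-s)}\phi(x_i)\phi(x_j)\,ds,\\
x_i(t)&=\int_{-\infty}^te^{-a_i(t-s)}\Big(\sum_jw_{ij}\phi(x_j)+u_i\Big)ds.
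\end{aligned}
\end{equation}
If $X^*$ is the only complete solution, then it is globally asymptotically stable.
\end{lemma}
\begin{proof}
The equilibria correspond to the fixed points of the bounded continuous map with components $a_i^{-1}\big(u_i+\phi(x_i)\sum_jc_{ij}\phi(x_j)^2/b_{ij}\big)$. Brouwer's theorem gives one. Since $0<\phi<1$, variation of constants shows that the solutions starting in a bounded set are uniformly bounded for $t\ge0$. It also gives \eqref{eq:conv}.

Suppose that $X^*$ fails to attract some bounded set uniformly. Then there are solutions $X_k$ starting in that set and times $t_k\to\infty$ such that $X_k(t_k)$ stays away from $X^*$. A subsequence of $X_k(t_k+\cdot)$ converges to a complete solution other than $X^*$. Hence, if there is no such solution, attraction is uniform on bounded sets. Together with continuous dependence on initial data, this also gives Lyapunov stability.
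\end{proof}

For $0<p<1$, define
\[
Y(p):=\ln\frac{1-p}{p},\qquad h(p):=pY(p),
\]
so that $y_i=Y(p_i)$. We have
\[
h'(p)=Y(p)-\frac1{1-p},\qquad h''(p)=-\frac1{p(1-p)^2}.
\]
Let $\varepsilon\in(0.278464,0.278465)$ solve $\varepsilon e^{1+\varepsilon}=1$. The strictly concave function $h$ attains its maximum at
\[
p_0:=\frac{\varepsilon}{1+\varepsilon}\approx0.21781,\qquad h(p_0)=\varepsilon.
\]
Put
\begin{equation}\label{eq:const}
\begin{aligned}
v_0&:=\frac{Y(p_0)}{p_0}=\frac1{p_0(1-p_0)}\approx5.8696,\\
\kappa_0&:=\frac{Y(p_0)}{p_0^3}=\frac{v_0^2}{\varepsilon}\approx123.72.
\end{aligned}
\end{equation}
The critical learning rate of \cite{gong} is $c_0=-\kappa_0$.

\begin{lemma}\label{lem:eq}
System \eqref{eq:red} has exactly one equilibrium $\hat X$ on $L$. If $\kappa>\kappa_0$, then $\hat X$ is a hyperbolic saddle with one unstable direction, and there is an exponentially stable equilibrium with $0<p_1<p_2<1/2$.
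\end{lemma}
\begin{proof}
The equilibrium equations are
\begin{equation}\label{eq:equil}
h(p_1)=h(p_2)=\kappa p_1^2p_2^2,\qquad v=\kappa p_1p_2.
\end{equation}
On $L$ they reduce to $Y(p)/p^3=\kappa$. The left side decreases from $\infty$ to $0$ on $(0,1/2)$ and is nonpositive afterwards. So there is one root, and it lies below $p_0$ exactly when $\kappa>\kappa_0$.

For $0<\theta<\varepsilon$, let $p_1(\theta)<p_0<p_2(\theta)<1/2$ be the roots of $h=\theta$. They solve \eqref{eq:equil} with
\begin{equation}\label{eq:branch}
\kappa=\kappa(\theta):=\frac{Y(p_1(\theta))}{p_1(\theta)\,p_2(\theta)^2}.
\end{equation}
This continuous function tends to $\infty$ as $\theta\to0$ and to $\kappa_0$ as $\theta\to\varepsilon$. It therefore takes every value above $\kappa_0$.

At an equilibrium, put $r_i=y_i(1-p_i)>0$. The characteristic polynomial of the Jacobian is
\begin{multline*}
\lambda^3+(2+\beta)\lambda^2+\big(1-r_1r_2+\beta(2+r_1+r_2)\big)\lambda\\
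+\beta(1+r_1+r_2-3r_1r_2).
\end{multline*}
For $r_1=r_2=r$ it factors as
\[
(\lambda+1-r)\big(\lambda^2+(1+\beta+r)\lambda+\beta(1+3r)\big).
\]
Since $r>1$ is equivalent to $h'(p)>0$, that is, to $p<p_0$, the claim about $\hat X$ follows.

At an equilibrium off $L$, put $z=(y_1-y_2)/2\ne0$. Then $v=2z/(p_2-p_1)$ and
\[
(p_2-p_1)^2=4p_1p_2(1-p_1)(1-p_2)\sinh^2z.
\]
As $y_1y_2=v^2p_1p_2$, we get $r_1r_2=z^2/\sinh^2z<1$. Since $r_1+r_2\ge2\sqrt{r_1r_2}$, all coefficients of the cubic are positive. The product of the two middle coefficients exceeds $\beta(1+r_1+r_2)$, and hence the constant term. The Routh--Hurwitz criterion gives exponential stability.
\end{proof}

\subsection{Global stability}
Our first theorem places no restriction on the size of the network, its degrees, or the ratios of its decay rates.

\begin{theorem}\label{thm:network}
Let the network \eqref{eq:net} be reciprocal and anti-Hebbian, with all $u_i\le0$. If
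\[
\Lambda_i\le\kappa_0\qquad\text{for every neuron } i,
\]
then it has a unique equilibrium, which is globally asymptotically stable.
\end{theorem}
\begin{proof}
We bound the derivative of a Lyapunov function by a sum with one term per neuron. The sign of each term follows from a single inequality in two real variables. Appendix~\ref{app:scalar} proves this inequality, and Appendix~\ref{app:network} deduces the theorem.
\end{proof}

The initial weights in Theorem~\ref{thm:network} may have any signs and need not be symmetric. Hebbian networks need neither reciprocity nor a bound on the load. This follows from a contraction argument in the logarithmic metric of Thompson \cite{thompson}.

\begin{proposition}\label{prop:hebb}
If all $c_{ij}\ge0$ and all $u_i\ge0$, then \eqref{eq:net} has a globally asymptotically stable equilibrium.
\end{proposition}
\begin{proof}
Take an equilibrium $(x^*,w^*)$ and a complete solution $(x,w)$, and put
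\[
\theta=\sup_{i,t}\big|\ln\phi(x_i(t))-\ln\phi(x_i^*)\big|<\infty.
\]
All terms in \eqref{eq:conv} are nonnegative. Hence $e^{-2\theta}w_{ij}^*\le w_{ij}\le e^{2\theta}w_{ij}^*$ and $e^{-3\theta}x_i^*\le x_i\le e^{3\theta}x_i^*$. For $x>0$,
\[
0<\frac{d\ln\phi(x)}{d\ln x}=\frac{x}{1+e^x}=h(\phi(-x))\le\varepsilon.
\]
So $\theta\le3\varepsilon\theta$. Since $3\varepsilon<1$, we get $\theta=0$, and Lemma~\ref{lem:basic} applies.
\end{proof}

\subsection{Global bifurcation analysis}
We now describe the minimal model for all values of its parameters.

\begin{theorem}\label{thm:two}
Let $a,b>0$ and $c\in\mathbb R$.
\begin{enumerate}
\item If $c\ge ab\,c_0$, then \eqref{eq:two} has a unique equilibrium $\hat X$, which is globally asymptotically stable.
\item If $c<ab\,c_0$, then \eqref{eq:two} has exactly three equilibria: the saddle $\hat X\in L$ and two exponentially stable equilibria $X^+$ and $X^-$, with $x_1>x_2$ and $x_1<x_2$ respectively. Every solution of \eqref{eq:two} converges to one of them. A solution of the reduced system converges to $X^+$, $\hat X$, or $X^-$ according as $x_1(0)-x_2(0)$ is positive, zero, or negative.
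\end{enumerate}
\end{theorem}
\begin{proof}
Statement 1) follows from Theorem~\ref{thm:network} for $c<0$ and from Proposition~\ref{prop:hebb} for $c\ge0$. For statement 2), we construct a Lyapunov function on one side of $L$ that becomes infinite on $L$. The details are in Appendices~\ref{app:pair} and~\ref{app:two}.
\end{proof}

For $a=b=1$, the range $c>-16$ of \cite{gong} is thus replaced by the necessary and sufficient condition $c\ge c_0$. Theorem~\ref{thm:two} also shows that \eqref{eq:branch} is a continuous bijection from $(0,\varepsilon)$ onto $(\kappa_0,\infty)$. Hence $X^\pm$ depend continuously on $c$ and merge with $\hat X$ at $c=ab\,c_0$. The pitchfork is supercritical, and no further equilibrium or periodic orbit appears at any learning rate.

\section{Sharpness in larger networks}
The bound of Theorem~\ref{thm:network} is attained by arbitrarily large networks.

\begin{corollary}\label{cor:bip}
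Consider a reciprocal anti-Hebbian network without inputs on a bipartite graph, in which every neuron has the same load $\Lambda$. It has a globally asymptotically stable equilibrium if and only if $\Lambda\le\kappa_0$.
\end{corollary}
\begin{proof}
Sufficiency is Theorem~\ref{thm:network}. If $\Lambda>\kappa_0$, take any of the three solutions $(p_1,p_2)$ of \eqref{eq:equil} with $\kappa=\Lambda$. Assign the rate $p_1$ to one class of the bipartition and $p_2$ to the other. The equilibrium equations $a_iY(p_i)=p_i\sum_j\kappa_{ij}p_j^2$ then hold, so there are at least three equilibria.
\end{proof}

The corollary covers even rings, hypercubes, and all other regular bipartite graphs with uniform parameters. The next two examples show that Theorem~\ref{thm:network} fails without reciprocity, and that the convergence in Theorem~\ref{thm:two} fails for three neurons.

\begin{proposition}\label{prop:examples}
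Consider anti-Hebbian networks with unit decay rates, equal learning rates, and no inputs.
\begin{enumerate}
\item Every sufficiently long directed ring of even length has an unstable equilibrium at some load $\Lambda<\kappa_0$.
\item The bidirectional triangle has a nonconstant periodic solution at some load.
\end{enumerate}
\end{proposition}
\begin{proof}
In both networks, consider the uniform equilibrium, whose rate $p$ solves $Y(p)/p^3=\Lambda$. Put $r=Y(p)(1-p)$.

For the ring $\mathcal E=\{(i,i+1):i\in\mathbb Z/n\}$, take $\Lambda=\kappa_0$, so that $r=1$. Let $\psi=2\pi/n$. The Fourier mode with ratio $-e^{\mathrm i\psi}$ between consecutive neurons has the characteristic equation
\[
\lambda^2+(2-e^{\mathrm i\psi})\lambda+2(1-e^{\mathrm i\psi})=0.
\]
One root is $\lambda=2\mathrm i\psi+\psi^2+O(\psi^3)$. Its real part is positive for large $n$, and it remains positive when $\Lambda$ is decreased slightly.

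For the triangle, restrict \eqref{eq:yv} to the four-dimensional invariant subspace where $v_{ij}=v_{ji}$, $y_2=y_3$, and $v_{12}=v_{13}$. Use the variables $y_i$ and $\sum_jv_{ij}$. The linearization splits along the vectors $(1,1,1)$ and $(2,-1,-1)$, with characteristic polynomials
\[
\lambda^2+(2+r)\lambda+1+3r,\qquad \lambda^2+(2-r/2)\lambda+1.
\]
As $\Lambda$ increases, $r$ runs from $0$ to $\infty$ with positive derivative. At $r=4$, a simple pair of eigenvalues crosses the imaginary axis transversally at $\pm\mathrm i$, while the other two have negative real parts. Under these conditions, Hopf's theorem \cite{marsden} gives a family of nonconstant periodic solutions branching from the equilibrium.
\end{proof}

\section{Conclusions}
For two identical neurons without inputs, global stability is lost exactly at the pitchfork. Beyond it, the neuron that is initially more active wins in the reduced system. The same critical load guarantees global stability for every reciprocal anti-Hebbian network with nonpositive constant inputs. In this class, two neurons are therefore already the worst case.

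The results use the logistic activation, and they do not cover networks that mix Hebbian and anti-Hebbian synapses. We have shown that the load condition is necessary only for the networks of Corollary~\ref{cor:bip}. It remains open whether the largest load can be replaced by the spectral radius of the matrix $(\kappa_{ij}/a_i)$, which would improve the bound for networks with hubs.

\section*{Appendix}
For any quantity $f$, we write $f^*$ for its value at the starred point and $\delta f:=f-f^*$.

\subsection{An inequality for a single neuron}\label{app:scalar}
Define
\[
\nu:=\frac{p_0}{1-2p_0}\approx0.38593,\qquad \Theta(p):=-(p+\nu)Y(p).
\]

\begin{lemma}\label{lem:scalar}
Let $p,p^*\in(0,1/2]$ be distinct. Put $\omega=4/7$ if $p>p^*$ and $\omega=3/7$ if $p<p^*$. Then
\begin{equation}\label{eq:scalar}
\frac{\delta\Theta}{\delta p}-\nu\sqrt{\kappa_0h(p^*)}>\frac{\kappa_0}{50\,\omega}\,\frac{(\delta p)^2}{p+p^*+2\nu}.
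\end{equation}
\end{lemma}
\begin{proof}
Write $p=p_0+m+z$ and $p^*=p_0+m-z$. The right side of \eqref{eq:scalar} equals $\kappa_0z^2/(25\omega(p_0+\nu+m))$. Since $p_0+\nu>0.6$, it is less than $Nz^2/(0.6+m)$, where
\[
N=8.67\ \text{ if } z>0,\qquad N=11.55\ \text{ if } z<0.
\]

We next bound the two terms on the left. Let $g(t)=t^{-2}(1-t)^{-2}$, which is convex and decreasing on $(0,1/2]$. Differentiation gives
\[
\Theta'(p_0)=\nu v_0,\qquad \Theta''(t)=(1+2\nu)(t-p_0)g(t).
\]
Therefore
\[
\frac{\delta\Theta}{\delta p}-\nu v_0=\frac{1+2\nu}{2|z|}\int_{m-|z|}^{m+|z|}\!\!\int_0^1t^2s\,g(p_0+st)\,ds\,dt.
\]
Jensen's inequality with the weight $t^2s$ bounds this below by $A(m^2+z^2/3)$, where
\[
A:=\big(\nu+\tfrac12\big)g(p_0+\tau),\qquad \tau:=2m\,\frac{m^2+z^2}{3m^2+z^2}.
\]
Here $p_0+\tau\in(0,1/2]$, because it is an average of points of that interval.

We have $-h''\ge27/4$ on $(0,1)$ and $-h''\ge7.5$ on $(0,p_0]$. By \eqref{eq:const},
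\[
\nu v_0-\nu\sqrt{\kappa_0h(p^*)}\ge\frac{\nu v_0}{2\varepsilon}\big(\varepsilon-h(p^*)\big)\ge J(m-z)^2.
\]
Since $\nu v_0/(4\varepsilon)>2.033$, we may take $J=13.7$ in general and $J=15.2$ when $m\le z$. It now suffices to prove
\begin{equation}\label{eq:Q}
Q:=\frac{A(m^2+z^2/3)+J(m-z)^2}{z^2}\ge\frac{N}{0.6+m}.
\end{equation}
Completing the square in $m$ gives
\[
Q\ge F(A,J):=\frac A3+\frac{AJ}{A+J},
\]
and $F$ is increasing and concave in $A$.

\textbf{Case I:} $m\le0$. Then $|m|<0.22$ and $\tau\le2m/3$. We have $(\nu+\frac12)g(p_0)>30.5$ and $-g'(p_0)/g(p_0)=2v_0(1-2p_0)>6.62$. The tangent to $g$ at $p_0$ thus gives $A\ge30.5+134|m|$. The function
\[
t\mapsto(0.6-t)\,F(30.5+134t,\,13.7)
\]
is a product of positive concave functions on $[0,0.22]$. It is log-concave, so its minimum is at an endpoint. Both endpoint values exceed $11.7>N$, which proves \eqref{eq:Q}.

\textbf{Case II:} $m>0$. We use three lower bounds for $A$.
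\begin{itemize}
\item Since $g\ge16$, we always have $A>14.1$.
\item If $m\le0.05$, then $\tau\le2m$ gives $p_0+\tau<0.318$, so $A>18.8$.
\item If $m<z$, then $\tau\le(m+z)/2$, as this is equivalent to $(m-z)^3\le0$. Hence $p_0+\tau\le(p_0+p)/2<0.359$, so $A>16.7$.
\end{itemize}
Moreover, $Q\ge A/3+J$ if $z<0$, and $Q\ge4A/3$ if $0<z\le m$. The following table covers all possibilities.
\begin{center}\footnotesize
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Range ($m>0$) & Lower bound for $Q$ & $\frac{N}{0.6+m}$\\
\hline
$z<0$, $m\le0.05$ & $18.8/3+13.7>19.9$ & $\le19.25$\\
$z<0$, $m>0.05$ & $14.1/3+13.7=18.4$ & $\le17.77$\\
$0<z\le m$ & $4\cdot14.1/3=18.8$ & $\le14.45$\\
$m<z$, $m\le0.05$ & $F(18.8,15.2)>14.6$ & $\le14.45$\\
$0.05<m<z$ & $F(16.7,15.2)>13.5$ & $\le13.34$\\
\hline
\end{tabular}
\end{center}
In every row, \eqref{eq:Q} holds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:network}}\label{app:network}
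\begin{proof}
Fix an equilibrium $X^*=(y^*,v^*)$ of \eqref{eq:yv}. By Lemma~\ref{lem:basic}, it suffices to show that it is the only complete solution. By \eqref{eq:conv} and \eqref{eq:recip}, every complete solution, including $X^*$, satisfies
\begin{equation}\label{eq:signs}
v_{ij}\ge0,\qquad 0<p_i\le\tfrac12,\qquad d_iv_{ij}=d_jv_{ji}.
\end{equation}

\emph{Step 1: The Lyapunov function.} Regard $\delta p_i$ and
\[
\pi_i:=p_i+p_i^*+2\nu,\qquad \gamma_i:=\frac{(\delta p_i)^2}{\pi_i}
\]
as functions of $y_i$. Define
\[
V=-\sum_id_i\int_{y_i^*}^{y_i}(\delta p_i+\gamma_i)\,dy+\sum_{(i,j)\in\mathcal E}\frac{d_i(\delta v_{ij})^2}{4b_{ij}\kappa_{ij}}.
\]
Subtracting and adding the equilibrium equation gives two expressions for $\dot y_i$:
\begin{align*}
\dot y_i&=-a_i\delta y_i+\sum_j\delta(v_{ij}p_j)\\
&=-a_i(y_i+y_i^*)+\sum_j(v_{ij}p_j+v_{ij}^*p_j^*)-2u_i.
\end{align*}
We use the first in $\delta p_i\,\dot y_i$ and the second in $\gamma_i\dot y_i$. We then symmetrize the sums over $\mathcal E$ by \eqref{eq:signs} and apply the identity
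\begin{multline*}
\delta p_i\,\delta(vp_j)+\delta p_j\,\delta(vp_i)-\delta v\,\delta(p_ip_j)\\
=(v+v^*)\,\delta p_i\,\delta p_j
\end{multline*}
with $v=v_{ij}$. After dropping the terms $2d_i\gamma_iu_i\le0$, we obtain
\begin{equation}\label{eq:Vdot}
\dot V\le\sum_id_ia_i\big(\delta p_i\,\delta y_i+\gamma_i(y_i+y_i^*)\big)+\frac12\sum_{\mathcal E}d_iT_{ij},
\end{equation}
where
\begin{align*}
T_{ij}&:=v_{ij}R+v_{ij}^*\tilde R-(\delta v_{ij})^2/\kappa_{ij},\\
R&:=-\delta p_i\,\delta p_j-\gamma_ip_j-\gamma_jp_i,\\
\tilde R&:=-\delta p_i\,\delta p_j-\gamma_ip_j^*-\gamma_jp_i^*.
\end{align*}

\emph{Step 2: The synaptic terms.} Put $s_i=\delta p_i/\pi_i$. Then $\gamma_i=\pi_is_i^2$, $p_i=\pi_i(1+s_i)/2-\nu$, and $p_i^*=\pi_i(1-s_i)/2-\nu$. So $R$ and $\tilde R$ equal
\[
\nu(\gamma_i+\gamma_j)-\tfrac12\pi_i\pi_j\big((s_i+s_j)^2\pm s_is_j(s_i+s_j)\big),
\]
with the upper sign for $R$. It follows that
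\begin{equation}\label{eq:Rsum}
R+\tilde R\le2\nu(\gamma_i+\gamma_j).
\end{equation}
Since $|\delta p_i|\le1/2$, we have $\gamma_i\le(1/4)/(1/2+2\nu)<1/5$. Completing the square in $s_i+s_j$ and using $\nu+1/80<2/5$ gives
\begin{equation}\label{eq:Rmax}
\max\{R,\tilde R\}\le\nu(\gamma_i+\gamma_j)+\tfrac18\gamma_i\gamma_j\le\tfrac25(\gamma_i+\gamma_j).
\end{equation}

Let $\omega_i=4/7$ if $\delta p_i>0$ and $\omega_i=3/7$ otherwise. We claim that
\begin{equation}\label{eq:T}
T_{ij}\le2\nu v_{ij}^*(\gamma_i+\gamma_j)+\frac{\kappa_{ij}}{25}\Big(\frac{\gamma_i^2}{\omega_i}+\frac{\gamma_j^2}{\omega_j}\Big).
\end{equation}
If $R\le0$, then $T_{ij}\le v_{ij}^*\tilde R$, and \eqref{eq:T} follows from \eqref{eq:Rmax} because $2/5<2\nu$. If $R>0$, then $\delta p_i\,\delta p_j<0$, so $\omega_i+\omega_j=1$. In that case,
\begin{align*}
T_{ij}&=v_{ij}^*(R+\tilde R)+R\,\delta v_{ij}-(\delta v_{ij})^2/\kappa_{ij}\\
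&\le v_{ij}^*(R+\tilde R)+\kappa_{ij}R^2/4.
\end{align*}
Now \eqref{eq:T} follows from \eqref{eq:Rsum}, \eqref{eq:Rmax}, and $(\gamma_i+\gamma_j)^2\le\gamma_i^2/\omega_i+\gamma_j^2/\omega_j$.

\emph{Step 3: Summation.} The equilibrium equations and $u_i\le0$ give
\[
\sum_j\frac{(v_{ij}^*)^2}{\kappa_{ij}}=p_i^*\sum_jv_{ij}^*p_j^*\le a_ih(p_i^*).
\]
By hypothesis, $\sum_j\kappa_{ij}\le a_i\kappa_0$. The Cauchy--Schwarz inequality therefore yields $\sum_jv_{ij}^*\le a_i\sqrt{\kappa_0h(p_i^*)}$. With $\Theta_i=\Theta(p_i)$, we also have
\[
\pi_i\,\delta y_i+(y_i+y_i^*)\,\delta p_i=-2\,\delta\Theta_i.
\]
Insert these facts and \eqref{eq:T} into \eqref{eq:Vdot}. Since $d_iv_{ij}^*$ and $d_i\kappa_{ij}$ are symmetric in $i$ and $j$, we get
\[
\dot V\le-2\!\!\sum_{i:\,\delta p_i\ne0}\!\!d_ia_i\gamma_i\Big(\frac{\delta\Theta_i}{\delta p_i}-\nu\sqrt{\kappa_0h(p_i^*)}-\frac{\kappa_0\gamma_i}{50\,\omega_i}\Big).
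\]
By Lemma~\ref{lem:scalar}, $\dot V\le0$ along complete solutions, with strict inequality unless $p=p^*$.

If $V$ is constant along a complete solution, then $p\equiv p^*$, and \eqref{eq:conv} shows that the solution is $X^*$. The $\alpha$- and $\omega$-limit sets of any complete solution consist of complete solutions along which $V$ is constant. So both sets equal $\{X^*\}$. The monotone function $V$ then has the same limit in both time directions, and it is constant. Hence $X^*$ is the only complete solution.
\end{proof}

\subsection{An inequality for a pair of neurons}\label{app:pair}
For $0<p_1<p_2\le1/2$, put
\begin{gather*}
\rho=p_2-p_1,\qquad S=p_1+p_2,\\
q=p_1p_2,\qquad \bar q=(1-p_1)(1-p_2),\\
K=\frac{Y(p_1)-Y(p_2)}{\rho},\qquad H=\frac{h(p_2)-h(p_1)}{\rho}.
\end{gather*}
Given a second such pair $(p_1^*,p_2^*)$, define
\[
M:=-\delta S\,\delta H-\delta q\,\delta K,\qquad D:=\sqrt{q\bar q^*}-\sqrt{q^*\bar q}.
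\]

\begin{lemma}\label{lem:pair}
If the two pairs are distinct, then $M>4D^2$.
\end{lemma}
\begin{proof}
We first write $M$ as an integral. Let $P_k(\xi)=p_k+(1-p_k)\xi$ and $P=P_1P_2$. Then $\delta P=(1-\xi)G(\xi)$, where
\[
G(\xi):=\delta q-\xi\,\delta\bar q=(1-\xi)\,\delta q+\xi\,\delta S.
\]
Partial fractions give
\begin{align*}
\frac1P&=\frac1\rho\Big(\frac{P_1'}{P_1}-\frac{P_2'}{P_2}\Big),\\
\frac{\xi}{(1-\xi)P}-\frac1{1-\xi}&=\frac1\rho\Big(p_2\frac{P_2'}{P_2}-p_1\frac{P_1'}{P_1}\Big).
\end{align*}
As $T\to\infty$, the integrals of these functions over $[0,T]$ are $K+o(1)$ and $H+\ln T+o(1)$. Subtracting them from their starred versions gives
\[
-\delta K=\int_0^\infty\frac{(1-\xi)G}{PP^*}\,d\xi,\qquad -\delta H=\int_0^\infty\frac{\xi G}{PP^*}\,d\xi.
\]
Consequently,
\begin{equation}\label{eq:M}
M=\int_0^\infty\frac{G(\xi)^2}{P(\xi)P^*(\xi)}\,d\xi.
\end{equation}
The numbers $q$ and $\bar q$ determine the pair, so $G\not\equiv0$ and $M>0$.

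Put $E=\sqrt{q/\bar q}$, so that $D^2=\bar q\bar q^*(E-E^*)^2$. If $E=E^*$, we are done. Both $M$ and $D^2$ are symmetric in the two pairs, so we may assume that $E^*<E$.

Let $e_k=p_k/(1-p_k)\in(0,1]$, so that $E^2=e_1e_2$. Let $\zeta$ be the harmonic mean of $e_1,e_2,e_1^*,e_2^*$. The arithmetic--geometric mean inequality gives $PP^*\le qq^*(1+\xi/\zeta)^4$. Write $G=\alpha_0+\alpha_1\xi/\zeta$. Then \eqref{eq:M} yields
\begin{align*}
M&\ge\frac{\zeta}{3qq^*}(\alpha_0^2+\alpha_0\alpha_1+\alpha_1^2)\\
&\ge\frac{\zeta}{4qq^*}\max\{G(0)^2,G(\zeta)^2\}.
\end{align*}
The number $E^{*2}$ is at most each of $e_1,e_2,e_1^*,e_2^*$, so it lies in $[0,\zeta]$. Since $G$ is affine, the last maximum is at least $G(E^{*2})^2=\bar q^2(E^2-E^{*2})^2$. Substituting the value of $\zeta$ and $qq^*=\bar q\bar q^*E^2E^{*2}$, we obtain
\[
M\ge\frac{\bar q}{\bar q^*}\,\frac{(E^2-E^{*2})^2}{(e_1+e_2)E^{*2}+(e_1^*+e_2^*)E^2}.
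\]

Put $\eta=E^*/E\in(0,1)$ and $\vartheta=e_1^*+e_2^*+E^{*2}$, so that $1+\vartheta=1/\bar q^*$. Since $e_1+e_2\le1+E^2$, the last denominator is at most $E^2(\eta^2+\vartheta)$. Also,
\[
4(\eta^2+\vartheta)\le4(\eta+\vartheta)\le(1+\eta+\vartheta)^2<(1+\eta)^2(1+\vartheta)^2.
\]
Hence $M>4\bar q\bar q^*(E-E^*)^2=4D^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}, statement 2)}\label{app:two}
\begin{proof}
We work with \eqref{eq:red} for $\kappa>\kappa_0$ and keep the notation of Appendix~\ref{app:pair}. Let the starred point be an equilibrium $X^-$ with $p_1^*<p_2^*$, as provided by Lemma~\ref{lem:eq}. Then $H^*=0$ and $K^*=v^*$.

Consider a solution with $y_1(0)>y_2(0)$. It cannot meet the invariant plane $L$. It is bounded, so $p_1$ and $p_2$ are bounded away from zero. The equations then give $\liminf v>0$ and $\liminf y_k>0$. Thus, after a finite time, the solution stays in
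\[
\Omega:=\{y_1>y_2\ge0,\ v\ge0\}.
\]

\emph{Step 1: The Lyapunov function.} On $(0,1)$, define
\[
f(t):=\frac{(t-p_1^*)(t-p_2^*)}{t(1-t)}=-1+\frac{q^*}{t}+\frac{\bar q^*}{1-t}.
\]
Put
\[
B:=\frac1\rho\int_{p_1}^{p_2}f,\qquad C(\rho):=\inf_{0<t<1-\rho}\frac1\rho\int_t^{t+\rho}f.
\]
Then $B\ge C(\rho)\ge-1$. Since $f$ is convex, $\int_0^1f(t+s\rho)\,ds$ is jointly convex in $(t,\rho)$. So $C$ is convex, and hence continuous, on $(0,1)$. On $\Omega$, define the $C^1$ function
\[
U:=B+\int_{\rho^*}^{\rho}\frac{C(s)}{s}\,ds+\frac{(\delta v)^2}{2\beta\kappa}.
\]
Since $f<0$ on $(p_1^*,p_2^*)$, the function $C$ is bounded above by a negative constant near $0$. Hence $U\to+\infty$ uniformly as $\rho\to0$.

We have $\dot p_k=-p_k(1-p_k)\dot y_k$ and $(p_k-p_1^*)(p_k-p_2^*)=p_k\,\delta S-\delta q$. Therefore
\begin{align*}
\frac{d}{dt}(\rho B)&=\delta S\,(p_1\dot y_1-p_2\dot y_2)-\delta q\,(\dot y_1-\dot y_2)\\
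&=\rho\big(H\,\delta S-(v-K)\,\delta q\big)=-\rho\,(M+\delta q\,\delta v).
\end{align*}
The last term of $U$ has derivative $\delta q\,\delta v-(\delta v)^2/\kappa$. It follows that
\begin{equation}\label{eq:Udot}
\dot U=-M-\frac{(\delta v)^2}{\kappa}-\big(B-C(\rho)\big)\frac{\dot\rho}{\rho}.
\end{equation}

\emph{Step 2: A bound for $B-C$.} Let $l$ be the logarithmic mean of $p_1,p_2$, that is,
\[
l=\frac{\rho}{\ln(p_2/p_1)}=\int_0^1p_1^sp_2^{1-s}\,ds,
\]
and let $\bar l$ be that of $1-p_1,1-p_2$. Then
\[
B=-1+\frac{q^*}{l}+\frac{\bar q^*}{\bar l},\qquad K=\frac1l+\frac1{\bar l}.
\]
Let $l_\tau$ and $\bar l_\tau$ be these means after both $p_k$ are replaced by $p_k+\tau$, where $-p_1<\tau<1-p_2$. By the integral formula, they are concave in $\tau$. Their derivatives at $\tau=0$ are $l^2/q$ and $-\bar l^{\,2}/\bar q$. Hence
\[
\frac{q}{l^2}\,l_\tau+\frac{\bar q}{\bar l^{\,2}}\,\bar l_\tau\le\frac ql+\frac{\bar q}{\bar l}.
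\]
The Cauchy--Schwarz inequality now gives
\begin{align*}
\frac{q^*}{l_\tau}+\frac{\bar q^*}{\bar l_\tau}&\ge\frac{\big(\sqrt{qq^*}/l+\sqrt{\bar q\bar q^*}/\bar l\,\big)^2}{q/l+\bar q/\bar l}\\
&=\frac{q^*}{l}+\frac{\bar q^*}{\bar l}-\frac{D^2}{q\bar l+\bar ql}.
\end{align*}
Since $l^2\ge q$ and $\bar l^{\,2}\ge\bar q$, we have $q\bar l+\bar ql\ge q\bar qK$. Taking the infimum over $\tau$ yields
\begin{equation}\label{eq:BC}
0\le B-C(\rho)\le\frac{D^2}{q\bar qK}.
\end{equation}

\emph{Step 3: A bound for $\dot\rho$.} From \eqref{eq:red},
\[
-\dot\rho=p_1(1-p_1)y_1-p_2(1-p_2)y_2-vq\rho.
\]
Use $v\ge0$ and $1/(p_k(1-p_k))=4+4\sinh^2(y_k/2)$ to obtain
\[
-\dot\rho\le4q\bar q\Big(y_1-y_2+y_1\sinh^2\frac{y_2}2-y_2\sinh^2\frac{y_1}2\Big).
\]
The function $\sinh^2(y/2)/y$ is increasing for $y>0$, so the last two terms have a nonpositive sum on $\Omega$. Thus
\begin{equation}\label{eq:rho}
-\dot\rho/\rho\le4q\bar qK.
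\end{equation}

\emph{Step 4: Convergence off $L$.} Combining \eqref{eq:Udot}--\eqref{eq:rho} gives
\[
\dot U\le-M+4D^2-(\delta v)^2/\kappa.
\]
By Lemma~\ref{lem:pair}, this is negative on $\Omega\setminus\{X^-\}$. Along our solution, $U$ is therefore bounded above, so $\rho$ stays away from zero. The solution remains in a compact subset of $\Omega$, and LaSalle's invariance principle shows that it converges to $X^-$. By symmetry, every solution with $y_1(0)<y_2(0)$ converges to the mirror image $X^+$. In particular, $X^\pm$ are the only equilibria off $L$.

\emph{Step 5: Convergence on $L$.} On $L$, the equations are $\dot y=-y+vp$ and $\dot v=\beta(\kappa p^2-v)$. Let $\hat y,\hat p,\hat v$ be the values at $\hat X$, and put
\[
V_0=\int_{\hat y}^{y}(\hat p-p)\,dy+\frac{(v-\hat v)^2}{4\beta\kappa}.
\]
Then
\[
\dot V_0=(p-\hat p)(y-\hat y)-\frac{v+\hat v}{2}(p-\hat p)^2-\frac{(v-\hat v)^2}{2\kappa}.
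\]
Complete solutions have $v\ge0$, and $p$ decreases in $y$. So $\dot V_0<0$ along them, except at $\hat X$. As at the end of Appendix~\ref{app:network}, $\hat X$ is the only complete solution in $L$. Every solution in $L$ therefore converges to $\hat X$.

\emph{Step 6: The full system.} All equilibria of \eqref{eq:two} lie in $\{w_1=w_2\}$, and the additional eigenvalue is $-b$. By Lemma~\ref{lem:eq}, $\hat X$ is a saddle and $X^\pm$ are exponentially stable for \eqref{eq:two} as well.

The $\omega$-limit set of any solution of \eqref{eq:two} is a nonempty compact invariant subset of $\{w_1=w_2\}$. If it contains a point off $L$, then it contains $X^+$ or $X^-$ by Step 4. That equilibrium is asymptotically stable, so the solution converges to it. Otherwise the limit set lies in $L$, and it equals $\{\hat X\}$ by Step 5.
\end{proof}

\end{document}
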